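# Uniqueness of Stationary Points in Regularized Output Least Squares with Gradient Data under a Sub- and Supersolution Condition

Claude

*Autonomous unpublished manuscript*

The coefficient $a$ in $-\nabla\cdot(a\nabla u)=f$, with $f$ bounded and uniformly positive, is estimated from a weighted or unweighted gradient fit with a $W^{k,2}$ penalty. The pointwise bounds on $a$ may be active, and their ratio may be arbitrarily large. The true coefficient is assumed admissible and continuous, and its state is assumed to satisfy a sub- and supersolution condition. Every stationary point then obeys the a priori bound known for global minimizers. If $2k$ exceeds the dimension, the regularization parameter $\beta$ is small, and the noise is $O(\sqrt\beta)$, there is exactly one stationary point. It is Lipschitz in the data, and a damped Gauss–Newton method converges to it from every admissible initial guess at a linear rate independent of $\beta$. With more smoothness and slightly smaller noise, uniqueness also holds for the first-order penalty in the plane. On smooth domains, every positive Lipschitz coefficient satisfies the condition for an explicit weight and all sufficiently wide bounds.

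## 1. INTRODUCTION AND PRELIMINARIES

The theory of regularized output least squares describes global minimizers of a nonconvex functional, whereas descent methods produce stationary points. This paper gives conditions under which the two coincide. Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with Lipschitz boundary $\Gamma$, and let $u(a)\in W_0^{1,2}$ be the weak solution of

$$-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\Gamma. \tag{1.1}$$

Throughout,

$$f\in L^\infty,\qquad f\ge f_0>0\quad\text{a.e.}, \tag{1.2}$$

$$0<\mu_0\le a\le\mu_1\quad\text{a.e.} \tag{1.3}$$

We write $\|\cdot\|$, $\|\cdot\|_j$, and $\|\cdot\|_\infty$ for the norms of $L^2$, $W^{j,2}$, and $L^\infty$, and $\|\cdot\|_{-1}$ for the norm dual to $\|\nabla\cdot\|$ on $W_0^{1,2}$. Integrals are over $\Omega$.

Fix an integer $k\ge1$, let $Q=W^{k,2}$, and let $Q_{ad}$ consist of the $a\in Q$ satisfying (1.3). The penalty is $N(a)=N(a,a)$, where

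$$N(a,h)=\sum_{j=0}^k\nu_j\int\nabla^ja\cdot\nabla^jh,\qquad \nu_j\ge0,\quad\nu_k>0. \tag{1.4}$$

The observation space is $Z=W_0^{1,2}$ with the inner product

$$(v,w)_Z=\int b\,\nabla v\cdot\nabla w, \tag{1.5}$$

where the weight $b$ is smooth and positive on $\overline\Omega$. The usual gradient fit is $b=1$. For $z\in Z$ and $\beta\ge0$ put

$$J(a)=\|u(a)-z\|_Z^2+\beta N(a). \tag{1.6}$$

The estimation problem is

(E.$\beta$) Minimize $J$ over $Q_{ad}$.

It has a solution when $\beta>0$ [21, Proposition 1.6]. Let $Q_s(z)$ be the set of stationary points, that is, of $a\in Q_{ad}$ with

$$DJ(a)(\tilde a-a)\ge0\qquad\text{for all }\tilde a\in Q_{ad}. \tag{1.7}$$

This set contains all local minimizers, including those at which the bounds are active.

White and Zhou [21] studied continuity, finiteness, and uniqueness of optimal estimators for the gradient fit and the $L^2$ fit. For the $L^2$ fit with inactive constraints, they proved that the stationary point is unique and Lipschitz in the data. Their hypothesis forces $\beta$ to exceed a fixed multiple of $\|f\|_{-1}^2$. For a given experiment it therefore fails as $\beta\to0$, which is the limit in which the coefficient is recovered.

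The closest work on global uniqueness is the geometric theory of Chavent and Kunisch [3–5]. It excludes parasitic local minima under a bound on the deflection of paths in the attainable set. For the multidimensional diffusion problem, that bound is obtained by keeping the contrast $\mu_1/\mu_0$ small. Second-order conditions [7], the tangential cone condition [10], and the convexity results in [17] are local. Error estimates such as those of [13] concern global minimizers. Global guarantees have been obtained by replacing least squares with convex problems [15, 20], or by adding global search steps to a solver for discretized problems [12]. Nonlinear tracking problems can have several global minimizers [6], and a parasitic local minimum for an elliptic coefficient problem is displayed in [11].

We replace smallness of the contrast by a sign condition on the exact data. Our assumptions are the following.

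(T) The exact data are $z^\dagger=u(a^\dagger)$ with $a^\dagger\in Q_{ad}\cap C(\overline\Omega)$, and $\delta:=\|z-z^\dagger\|_Z\le1$.

(S) The distribution $g=-\nabla\cdot(b\nabla z^\dagger)$ belongs to $L^\infty$, and there are constants $0<t_-<t_+$ such that $t_-b$ and $t_+b$ satisfy (1.3) and
$$t_-g<f<t_+g\quad\text{a.e. in }\Omega.$$

*Remark* 1.1. Condition (S) says that $z^\dagger$ is a strict subsolution of (1.1) for the coefficient $t_-b$ and a strict supersolution for $t_+b$. For $b=1$ it reads
$$\mu_0<\frac{f}{-\Delta z^\dagger}<\mu_1 .$$
Unlike a contrast restriction, it is preserved when the bounds are widened. It asks nothing of the second derivatives of the noisy data $z$.

Under (T) and (S), we show in Section 2 that every stationary point satisfies $J(a)\le K(\beta+\delta^2)$, for all $k$ and $n$. The main step is the construction of a feasible descent direction from the positive and negative parts of the adjoint state. In Section 3 we prove that $Q_s(z)$ is a single point, Lipschitz in $z$, when $2k>n$, $\beta$ is small, and $\delta^2=O(\beta)$. We obtain the same conclusion for $k=1$, $n=2$, when $\Gamma$ is $C^2$, $a^\dagger\in W^{2,2}$, and $\delta^2\le\beta^{1+\sigma}$ for some $\sigma>0$. Section 4 proves, in the first of these two settings, that the damped Gauss–Newton method converges from every admissible coefficient at a rate independent of $\beta$. Section 5 shows how to secure (S) by the choice of the weight and the bounds.

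Conditions (T) and (S) are in force through Section 4. The letters $c,C$ denote positive constants that may depend on $\Omega,f,\mu_0,\mu_1,N,b,t_\pm$, and $a^\dagger$. They never depend on $a$, $z$, or $\beta$. We use the standard inequalities

$$\|h\|_k\le C\big(N(h)^{1/2}+\|h\|\big),\qquad \|h\|_{k-1}\le\varepsilon N(h)^{1/2}+C_\varepsilon\|h\|, \tag{1.8}$$

and Meyers' estimate [16], in the form valid on Lipschitz domains [9].

LEMMA 1.2. *There is $r>2$ such that, for $2\le s\le r$ and $a$ satisfying* (1.3)*, the operator $-\nabla\cdot a\nabla$ is an isomorphism of $W_0^{1,s}$ onto $W^{-1,s}$, with inverse bounded independently of $a$. In particular, $\|\nabla u(a)\|_{L^r}\le C$.*

Given $a\in Q_{ad}$, write $u=u(a)$ and define the adjoint state $p\in W_0^{1,2}$ by

$$\int a\nabla p\cdot\nabla\varphi=(u-z,\varphi)_Z\qquad(\varphi\in W_0^{1,2}). \tag{1.9}$$

Put $P=\|\nabla p\|$. The choices $\varphi=p$ and $\varphi=u-z$ give

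$$cP\le\|u-z\|_Z\le CP,\qquad P\le C. \tag{1.10}$$

For $h\in Q\cap L^\infty$, the derivative $w=Du(a)(h)$ solves

$$\int a\nabla w\cdot\nabla\varphi=-\int h\nabla u\cdot\nabla\varphi\qquad(\varphi\in W_0^{1,2}). \tag{1.11}$$

Consequently

$$\tfrac12DJ(a)(h)=-I(h)+\beta N(a,h),\qquad I(h):=\int h\,\nabla u\cdot\nabla p. \tag{1.12}$$

If $a+h\in Q_{ad}$, the increment $v=u(a+h)-u$ solves (1.11) with $a+h$ in place of $a$ on the left. Thus $\|v\|_Z$ and $\|w\|_Z$ are both comparable to $\|\nabla\cdot(h\nabla u)\|_{-1}$. Setting
$$M_a(h)=\|w\|_Z^2+\beta N(h),\qquad F_a(h)=\|v\|_Z^2+\beta N(h),$$
we have

$$cM_a(h)\le F_a(h)\le CM_a(h). \tag{1.13}$$

LEMMA 1.3. *If $a,a+h\in Q_{ad}$, then*

$$J(a+h)=J(a)+DJ(a)(h)+F_a(h)-\rho_a(h),\qquad \rho_a(h):=2\int h\nabla v\cdot\nabla p. \tag{1.14}$$

*Proof.* By (1.9) and the two state equations,
$$(u-z,v)_Z=\int a\nabla v\cdot\nabla p=-\int h\nabla(u+v)\cdot\nabla p.$$
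Insert this in the expansion of $\|u-z+v\|_Z^2+\beta N(a+h)$. ∎

DEFINITION 1.4. The *gain* at $a\in Q_{ad}$ is

$$G(a)=\sup\{-DJ(a)(h)-M_a(h):a+h\in Q_{ad}\}. \tag{1.15}$$

Since
$$J(a)+DJ(a)(h)+M_a(h)=\|u+Du(a)(h)-z\|_Z^2+\beta N(a+h),$$
the gain is the decrease predicted by the linearized estimation problem. We have $0\le G(a)\le J(a)$, and $G(a)=0$ exactly when $a\in Q_s(z)$.

## 2. DESCENT DIRECTIONS AND BOUNDS FOR STATIONARY POINTS

In this section $a\in Q_{ad}$ is arbitrary. By (1.12), we seek feasible directions on which $I$ is positive. The direction $a^\dagger-a$ serves when $\|p\|$ is small compared with $\|\nabla p\|$, by an inequality of Gårding type.

LEMMA 2.1. *There are $c_1,C_1>0$ such that*

$$I(a^\dagger-a)\ge2c_1P^2-C_1\|p\|P-C_1\delta P. \tag{2.1}$$

*Condition* (S) *is not needed here.*

*Proof.* The equations for $u$ and $z^\dagger$ give

$$\int(a^\dagger-a)\nabla u\cdot\nabla\varphi=\int a^\dagger\nabla(u-z^\dagger)\cdot\nabla\varphi\qquad(\varphi\in W_0^{1,2}). \tag{2.2}$$

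Let $0<\varepsilon\le\mu_0/2$. Since $a^\dagger$ is continuous, there is $m\in C^\infty(\overline\Omega)$ with $\|a^\dagger-mb\|_\infty\le\varepsilon$. Then $m\ge m_0:=\mu_0/(2\max b)$. By (2.2) and (1.10),
$$I(a^\dagger-a)\ge\int mb\,\nabla(u-z)\cdot\nabla p-C\varepsilon P^2-C\delta P,$$
with $C$ independent of $\varepsilon$. Taking $\varphi=mp$ in (1.9), we find
$$\int mb\,\nabla(u-z)\cdot\nabla p=\int am|\nabla p|^2+\int p\,\nabla m\cdot\big(a\nabla p-b\nabla(u-z)\big).$$
The right side is at least $\mu_0m_0P^2-C\|\nabla m\|_\infty\|p\|P$. It remains to fix $\varepsilon$ with $C\varepsilon\le\mu_0m_0/2$. ∎

Put $\eta=c_1/C_1$. When $\|p\|>\eta P$, a different direction is needed. We move $a$ toward $t_+b$ where $p$ is positive and toward $t_-b$ where $p$ is negative. The cutoffs will come from a fixed finite set of smooth functions, so that their effect on the penalty can be controlled.

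LEMMA 2.2. *There are $c_2>0$ and a finite set $\mathcal W\subset C^\infty(\overline\Omega;[0,1])$, independent of $a,z,\beta$, with the following property. If $\|p\|>\eta P$, there are $\omega_+,\omega_-\in\mathcal W$ such that*

$$h_1=\omega_+(t_+b-a)+\omega_-(t_-b-a) \tag{2.3}$$

*satisfies $I(h_1)\ge c_2P-C\delta P$.*

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be continuous and put $X(s)=\int_0^s\chi$. Then $X(p)\in W_0^{1,2}$ and $\nabla X(p)=\chi(p)\nabla p$. For a constant $t>0$, the state equation gives
$$I\big(\chi(p)(tb-a)\big)=t\,(u,X(p))_Z-\int fX(p).$$
Write $u=(u-z)+z^\dagger+(z-z^\dagger)$, and use (1.9) and the definition of $g$. This yields the identity

$$I\big(\chi(p)(tb-a)\big)=t\int a\chi(p)|\nabla p|^2+\int(tg-f)X(p)+t\,(z-z^\dagger,X(p))_Z. \tag{2.4}$$

The first term on the right is nonnegative, whatever $a$ may be. The last is at most $Ct\delta P$ in absolute value.

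Our hypothesis implies $P>0$. Set $q=p/P$ and
$$\chi_\pm(s)=\min\{\max(\pm s/P,0),1\},\qquad\gamma=\min\{t_+g-f,\ f-t_-g\}.$$
By (S), $\gamma$ is bounded and positive a.e. The primitives of $\chi_\pm$ satisfy $\pm X_\pm\ge(P/2)\chi_\pm^2$, and $\chi_+(p)^2+\chi_-(p)^2=\min(q^2,1)$. Adding (2.4) for $(\chi_+,t_+)$ and $(\chi_-,t_-)$, we obtain

$$\sum_\pm I\big(\chi_\pm(p)(t_\pm b-a)\big)\ge\frac P2\int\gamma\min(q^2,1)-C\delta P. \tag{2.5}$$

The function $q$ belongs to the set
$$\{y\in W_0^{1,2}:\|\nabla y\|\le1,\ \|y\|\ge\eta\},$$
which is compact in $L^2$. The functional $y\mapsto\int\gamma\min(y^2,1)$ is continuous and positive on this set. It therefore has a lower bound $\kappa>0$ there.

Next, the functions $\chi_\pm(p)$ belong to
$$\{y\in W_0^{1,2}:0\le y\le1,\ \|\nabla y\|\le1\}.$$
This set is compact in $L^2$ and bounded in $L^\infty$, hence compact in $L^{\ell}$ for $\ell=2r/(r-2)$. For any $\varepsilon>0$ it has a finite $\varepsilon$-net $\mathcal W\subset C^\infty(\overline\Omega;[0,1])$ in the $L^\ell$ norm. Replacing $\chi_\pm(p)$ by nearest elements $\omega_\pm$ of the net changes the left side of (2.5) by at most
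$$2\mu_1\varepsilon\|\nabla u\|_{L^r}P\le C\varepsilon P,$$
by Hölder's inequality and Lemma 1.2. Fix $\varepsilon$ so that $C\varepsilon\le\kappa/4$. The assertion follows with $c_2=\kappa/4$. ∎

No bound on $N(a)$ is available at this stage. The sign of the cutoffs makes one unnecessary.

LEMMA 2.3. *For every $\varepsilon>0$, the functions* (2.3) *with $\omega_\pm\in\mathcal W$ satisfy*
$$N(a,h_1)\le\varepsilon N(a)+C_\varepsilon,\qquad N(h_1)\le C(1+N(a)).$$

*Proof.* By Leibniz' rule and the finiteness of $\mathcal W$, for $0\le j\le k$,
$$\nabla^jh_1=-(\omega_++\omega_-)\nabla^ja+R_j,\qquad\|R_j\|\le C(1+\|a\|_{k-1}).$$
The first term contributes a nonpositive amount to $N(a,h_1)$. Hence
$$N(a,h_1)\le CN(a)^{1/2}(1+\|a\|_{k-1}).$$
Both assertions now follow from (1.8), the bound $\|a\|\le C$, and Young's inequality. ∎

We combine the two directions. Let $\kappa_0$ be the Poincaré constant, so that $\|p\|\le\kappa_0P$, and put $\Lambda=C_1\kappa_0/c_2$. Take $h_1$ from Lemma 2.2 if $\|p\|>\eta P$, and take $\omega_\pm=0$, $h_1=0$ otherwise. Define

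$$H=a^\dagger-a+\Lambda Ph_1. \tag{2.6}$$

PROPOSITION 2.4. *There is $\tau_1>0$, independent of $a,z,\beta$, such that $a+\tau H\in Q_{ad}$ for $0\le\tau\le\tau_1$. Moreover,*

$$I(H)\ge c_1P^2-C\delta P, \tag{2.7}$$

$$DJ(a)(H)\le-cJ(a)+C(\beta+\delta^2), \tag{2.8}$$

$$M_a(H)\le C\big(J(a)+\beta+\delta^2\big). \tag{2.9}$$

*Proof.* Clearly $H\in Q$. If $\tau(1+2\Lambda P)\le1$, then at each point $a+\tau H$ is a convex combination of $a$, $a^\dagger$, $t_+b$, and $t_-b$. Since $P\le C$, this proves the first assertion.

If $\|p\|\le\eta P$, then (2.7) follows from (2.1). Otherwise Lemmas 2.1 and 2.2 give
$$I(H)\ge(2c_1-C_1\kappa_0+\Lambda c_2)P^2-C\delta P-C\delta P^2,$$
and (2.7) follows from the choice of $\Lambda$ and $P\le C$.

We have $N(a,a^\dagger-a)\le\frac12N(a^\dagger)-\frac12N(a)$. Lemma 2.3, with a sufficiently small fixed $\varepsilon$, therefore gives
$$N(a,H)\le-\tfrac14N(a)+C.$$
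Together with (2.7), (1.10), and (1.12), this proves (2.8).

Finally, (1.11) and (2.2) imply $\|Du(a)(a^\dagger-a)\|_Z\le C(P+\delta)$. Since $\|h_1\|_\infty\le2\mu_1$, we also have $\|Du(a)(\Lambda Ph_1)\|_Z\le CP$. Lemma 2.3 gives $N(H)\le C(1+N(a))$, and (2.9) follows. ∎

THEOREM 2.5. *Let* (T) *and* (S) *hold, with $k,n\ge1$ and $\beta\ge0$ arbitrary. There are $K\ge1$ and $c>0$, independent of $z$ and $\beta$, such that*

$$G(a)\ge cJ(a)\qquad\text{for all }a\in Q_{ad}\text{ with }J(a)\ge K(\beta+\delta^2). \tag{2.10}$$

*In particular, every $a\in Q_s(z)$ satisfies*

$$\|u(a)-z\|_Z^2+\beta N(a)\le K(\beta+\delta^2). \tag{2.11}$$

*Proof.* If $K$ is large and $J(a)\ge K(\beta+\delta^2)$, then (2.8) and (2.9) become $DJ(a)(H)\le-cJ(a)$ and $M_a(H)\le CJ(a)$. Taking $h=\tau H$ in (1.15) gives $G(a)\ge(c\tau-C\tau^2)J(a)$ for $\tau\le\tau_1$. A small fixed $\tau$ yields (2.10). At a stationary point $G(a)=0$, and (2.11) follows. ∎

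For a global minimizer, (2.11) is just the comparison $J(a)\le J(a^\dagger)$, from which error estimates are usually derived. These estimates now extend to all stationary points. Put
$$|h|_*=\|\nabla\cdot(h\nabla z^\dagger)\|_{-1}.$$
The test function in the next lemma is due to Bonito, Cohen, DeVore, Petrova, and Welper [2].

LEMMA 2.6. *Let $h\in W^{1,2}\cap L^\infty$. If $|h|_*=0$, then $h=0$. If $\Gamma$ is $C^2$, then $\|h\|^2\le C|h|_*\|h\|_1$.*

*Proof.* By (1.2) and the maximum principle [8], $z^\dagger$ is bounded and positive in $\Omega$. Let $y=h/b$. Testing $-\nabla\cdot(b\nabla z^\dagger)=g$ with $y^2z^\dagger$ shows that
$$\int h\nabla z^\dagger\cdot\nabla(yz^\dagger)=\frac12\int y^2\big(b|\nabla z^\dagger|^2+gz^\dagger\big).$$
Since $g\ge f_0/t_+$, the first assertion follows.

If $\Gamma$ is $C^2$, then $z^\dagger\in W^{2,s}$ for every finite $s$, and so $z^\dagger\in C^1(\overline\Omega)$. By Hopf's lemma, $\nabla z^\dagger\ne0$ on $\Gamma$. Thus $b|\nabla z^\dagger|^2+gz^\dagger\ge c$, while $\|\nabla(yz^\dagger)\|\le C\|h\|_1$. This gives the second assertion. ∎

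COROLLARY 2.7. *Let* (T) *and* (S) *hold. If $\beta=\delta=0$, then $a^\dagger$ is the only stationary point. If $\Gamma$ is $C^2$, $\beta>0$, and $\delta^2\le R\beta$, then every $a\in Q_s(z)$ satisfies*
$$\|a-a^\dagger\|\le C_R\,\beta^{k/(2k+2)}.$$
*For $\beta=\delta^2$ the error is thus $O(\delta^{k/(k+1)})$.*

*Proof.* Let $h=a-a^\dagger$. Since $\nabla\cdot(h\nabla z^\dagger)=\nabla\cdot(a\nabla(z^\dagger-u))$, (2.11) gives $|h|_*\le C(\beta+\delta^2)^{1/2}$. The first assertion follows from Lemma 2.6. In the second case, (2.11) and (1.8) also give $\|h\|_k\le C_R$. Combine Lemma 2.6 with $\|h\|_1\le C\|h\|^{1-1/k}\|h\|_k^{1/k}$. ∎

## 3. UNIQUENESS AND CONTINUOUS DEPENDENCE

A stationary point whose adjoint state is small enough can be certified to be a global minimizer; see [1] for this idea in semilinear control. Theorem 2.5 supplies the smallness at every stationary point. Let $0<\beta\le1$, and consider the following property of $a\in Q_{ad}$.

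(L) Whenever $a+h\in Q_{ad}$,
$$|\rho_a(h)|\le\tfrac12F_a(h)\qquad\text{and}\qquad\beta\|h\|_k^2\le CF_a(h).$$

LEMMA 3.1. *If every element of $Q_s(z)$ satisfies* (L)*, then $Q_s(z)$ consists of a single point $a_z$, and*

$$J(a)-J(a_z)\ge\tfrac12F_{a_z}(a-a_z)\ge c\beta\|a-a_z\|_k^2\qquad(a\in Q_{ad}). \tag{3.1}$$

*If the hypothesis holds for two data $z_1,z_2$, then*

$$\|u(a_{z_1})-u(a_{z_2})\|_Z+\sqrt\beta\,\|a_{z_1}-a_{z_2}\|_k\le C\|z_1-z_2\|_Z. \tag{3.2}$$

*Proof.* The set $Q_s(z)$ is nonempty because (E.$\beta$) has a solution. For any $a_z\in Q_s(z)$, (3.1) follows from (1.14), (1.7), and (L). Hence each stationary point is the unique global minimizer.

Let $F=F_{a_{z_1}}(a_{z_2}-a_{z_1})$, a quantity symmetric in the two indices. Write (3.1) for each datum at the other estimator, and add. This gives
$$F\le2\big(u(a_{z_1})-u(a_{z_2}),z_1-z_2\big)_Z\le2F^{1/2}\|z_1-z_2\|_Z,$$
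which implies (3.2). ∎

LEMMA 3.2. *Let $2k>n$ and $R>0$. If $\beta$ is sufficiently small, depending on $R$, and $\delta^2\le R\beta$, then every $a\in Q_{ad}$ with $J(a)\le R\beta$ satisfies* (L)*.*

*Proof.* For every $\varepsilon>0$,

$$\|h\|_\infty\le\varepsilon N(h)^{1/2}+C_\varepsilon|h|_*\qquad(h\in Q). \tag{3.3}$$

Otherwise there would be $h_j$ with $\|h_j\|_\infty=1$, $N(h_j)\le\varepsilon^{-2}$, and $|h_j|_*\to0$. Since $Q$ embeds compactly in $C(\overline\Omega)$, a subsequence would converge uniformly to some $h\in Q$ with $\|h\|_\infty=1$ and $|h|_*=0$. This contradicts Lemma 2.6.

Let $a+h\in Q_{ad}$ and $v=u(a+h)-u(a)$. The equation for $v$, together with $\|u-z^\dagger\|_Z\le2\sqrt{R\beta}$, gives
$$|h|_*\le C\|v\|_Z+C\sqrt{R\beta}\,\|h\|_\infty.$$
For $\beta$ small, depending on $\varepsilon$ and $R$, (3.3) therefore yields

$$\|h\|_\infty\le2\varepsilon N(h)^{1/2}+C_\varepsilon\|v\|_Z. \tag{3.4}$$

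With $\varepsilon=1$, (3.4) and (1.8) give the second inequality in (L). For general $\varepsilon$, the bound $P\le C\sqrt{R\beta}$ gives
$$|\rho_a(h)|\le C\sqrt{R\beta}\,\|h\|_\infty\|v\|_Z\le C\sqrt R\,\big(\varepsilon+C_\varepsilon\sqrt\beta\big)F_a(h).$$
Choose first $\varepsilon$ and then $\beta$ small. ∎

THEOREM 3.3. *Let* (T) *and* (S) *hold, and let $2k>n$. For every $R>0$ there is $\beta_0>0$ such that the following statements hold when $0<\beta\le\beta_0$ and $\|z-z^\dagger\|_Z^2\le R\beta$.*

(i) *$J$ has exactly one stationary point $a_z$ in $Q_{ad}$, and it solves* (E.$\beta$)*.*

(ii) *The mapping $z\mapsto a_z$ satisfies* (3.2) *on this ball of data.*

(iii) *With $c>0$ independent of $z$ and $\beta$,*

$$G(a)\ge c\big(J(a)-J(a_z)\big)\qquad\text{for every }a\in Q_{ad}. \tag{3.5}$$

*Proof.* Apply Lemma 3.2 with $R'=K(1+R)$ in place of $R$. By (2.11), every stationary point satisfies (L). Lemma 3.1 gives (i) and (ii).

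If $J(a)\ge R'\beta$, then (3.5) follows from (2.10). Otherwise $a$ satisfies (L). With $h=a_z-a$, (1.14) and (1.13) then give
$$-DJ(a)(h)\ge J(a)-J(a_z)+c_3M_a(h)$$
for a constant $c_3\in(0,1]$. Using $c_3h$ in (1.15), we obtain $G(a)\ge c_3(J(a)-J(a_z))$. ∎

Theorem 3.3 covers second-order penalties for $n\le3$. The first-order penalty in the plane is more delicate, since $Q$ does not embed in $L^\infty$. For this weak regularization, [21] gives set-valued continuity in weak topologies.

THEOREM 3.4. *Let* (T) *and* (S) *hold with $n=2$ and $k=1$. Let $\Gamma$ be $C^2$ and $a^\dagger\in W^{2,2}$. For every $\sigma>0$ there is $\beta_0>0$ such that conclusions* (i) *and* (ii) *of Theorem* 3.3 *hold when $0<\beta\le\beta_0$ and $\|z-z^\dagger\|_Z^2\le\beta^{1+\sigma}$.*

*Proof.* We may assume $\sigma\le1/8$ and $\beta\le1$. Let $a\in Q_s(z)$. By Lemma 3.1 it suffices to verify (L).

We first improve the bound on $P$. Put $d=a^\dagger-a$. By (2.11) and Corollary 2.7, $N(a)\le C$, $\|d\|_1\le C$, and $\|d\|\le C\beta^{1/4}$. Integration by parts and the trace inequality give
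$$N(a,d)\le N(a^\dagger,d)\le C\big(\|d\|+\|d\|_{L^2(\Gamma)}\big)\le C\|d\|^{1/2}\|d\|_1^{1/2}\le C\beta^{1/8}.$$
Lemma 2.3 gives $N(a,h_1)\le C$. Stationarity in the feasible direction (2.6), together with (2.7), now yields
$$c_1P^2-C\delta P\le I(H)\le\beta N(a,H)\le C\beta^{9/8}+C\beta P.$$
Hence

$$P^2\le C\beta^{1+\sigma}. \tag{3.6}$$

Let $a+h\in Q_{ad}$, let $v=u(a+h)-u(a)$, and let $\bar h$ be the mean of $h$. Testing the equation for $v$ with $u$ gives
$$\bar h\,\|\nabla u\|^2=-\int(a+h)\nabla v\cdot\nabla u-\int(h-\bar h)|\nabla u|^2.$$
Here $\|\nabla u\|\ge\|f\|_{-1}/\mu_1$. In the plane, $W^{1,2}$ embeds in every $L^s$ with $s<\infty$. Lemma 1.2 and Poincaré's inequality therefore give $|\bar h|\le C(\|v\|_Z+\|\nabla h\|)$. It follows that $\beta\|h\|_1^2\le CF_a(h)$.

Fix $s\in(2,r)$. By Lemma 1.2, Hölder's inequality, and the same embedding,
$$\|\nabla v\|_{L^s}\le C\|h\nabla u\|_{L^s}\le C\|h\|_1.$$
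Put $\vartheta=\sigma/2$ and $1/s_\vartheta=(1-\vartheta)/2+\vartheta/s$. Since $s_\vartheta>2$, interpolation gives
$$\|h\nabla v\|\le C_\sigma\|h\|_1\|\nabla v\|_{L^{s_\vartheta}}\le C_\sigma\|h\|_1^{1+\vartheta}\|v\|_Z^{1-\vartheta}\le C_\sigma\beta^{-(1+\vartheta)/2}F_a(h).$$
By (3.6), $|\rho_a(h)|\le2P\|h\nabla v\|\le C_\sigma\beta^{\sigma/4}F_a(h)$. Thus (L) holds for small $\beta$. ∎

## 4. GLOBAL CONVERGENCE OF THE GAUSS–NEWTON METHOD

Inequality (3.5) is a constrained Gauss–Newton form of Polyak's inequality [18]. It says that at every admissible coefficient, the linearized problem predicts at least a fixed fraction of the decrease still available. We now turn it into a convergence theorem.

Let $\beta>0$ and $a_0\in Q_{ad}$. Given $a_j$, let $s_j$ attain the supremum in (1.15) for $a=a_j$, and put

$$a_{j+1}=a_j+\tau s_j,\qquad0<\tau\le1. \tag{4.1}$$

Finding $s_j$ is a convex quadratic problem with pointwise bounds. It has a solution: a maximizing sequence is bounded in $Q$ and in $L^\infty$, so a subsequence converges weakly in $Q$ and a.e., and along it $h\nabla u$ converges in $L^2$.

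THEOREM 4.1. *Let* (T) *and* (S) *hold. There are $\tau_0\in(0,1]$ and $c\in(0,1)$, independent of $a_0$, $z$, and $\beta>0$, such that for $0<\tau\le\tau_0$ the following statements hold.*

(i) *For all $k$ and $n$, $J(a_{j+1})\le(1-c\tau)J(a_j)$ whenever $J(a_j)\ge K(\beta+\delta^2)$.*

(ii) *Under the hypotheses of Theorem* 3.3*, for every $a_0\in Q_{ad}$ and every $j$,*
$$c\beta\|a_j-a_z\|_k^2\le J(a_j)-J(a_z)\le(1-c\tau)^j\big(J(a_0)-J(a_z)\big).$$

*Proof.* Write $a=a_j$ and $s=s_j$. The function $t\mapsto tDJ(a)(s)+t^2M_a(s)$ attains its minimum over $[0,1]$ at $t=1$. Thus $DJ(a)(s)+2M_a(s)\le0$, and
$$M_a(s)\le G(a),\qquad DJ(a)(s)\le-G(a).$$
By (1.13), $F_a(\tau s)\le C\tau^2G(a)$.

Suppose $J(a)\ge K(\beta+\delta^2)$. Then $P^2\le CJ(a)\le CG(a)$ by (2.10). Since $\|s\|_\infty\le\mu_1$,
$$|\rho_a(\tau s)|\le C\tau F_a(\tau s)^{1/2}P\le C\tau^2G(a).$$
If instead $J(a)<K(\beta+\delta^2)$ and the hypotheses of Theorem 3.3 hold, then $a$ satisfies (L), which gives the same bound. In both cases (1.14) yields

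$$J(a+\tau s)\le J(a)-(\tau-C\tau^2)G(a)\le J(a)-\tfrac\tau2G(a) \tag{4.2}$$

for $\tau\le\tau_0$. Now (i) follows from (2.10), and (ii) follows from (3.5) and (3.1). ∎

*Remark* 4.2. In case (ii), $O(\log(J(a_0)/\varepsilon))$ convex subproblems suffice to come within $\varepsilon$ of the global minimum value, uniformly as $\beta\to0$. The number $\tau_0$ need not be known. One may halve $\tau$, starting from $1$, until $J(a+\tau s)\le J(a)-\tau G(a)/2$. By (4.2), the accepted step is at least $\tau_0/2$.

## 5. THE SCOPE OF CONDITION (S)

For $b=1$, condition (S) holds with sufficiently wide bounds whenever $-\Delta z^\dagger$ lies between two positive constants. This allows true coefficients of any contrast. For example, let $\Omega$ be a ball about the origin, let $f=1$, and let $1/a^\dagger=\varrho(|x|)$ be smooth, positive, and nondecreasing in $|x|$. Then $\nabla z^\dagger=-\varrho x/n$ and
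$$-\Delta z^\dagger=\varrho+|x|\varrho'/n>0.$$

In general $z^\dagger$ need not be superharmonic. For a Lipschitz coefficient, however, it is strictly superharmonic where its gradient is small. This is the nondegeneracy used by Richter [19], and an exponential weight converts it into (S). Exponential weights are used in a different way in Klibanov's convexification method [14].

PROPOSITION 5.1. *Let $\Gamma$ be $C^2$ and let $a^\dagger$ be positive and Lipschitz on $\overline\Omega$. Put $m=f_0/\max a^\dagger$ and $L=\|\nabla\log a^\dagger\|_\infty$. Choose $\lambda\ge(L+1)^2/(2m)$ and $\zeta\in C^\infty(\overline\Omega)$ with $\|\nabla(\zeta-z^\dagger)\|_\infty\le1/\lambda$. Then* (S) *holds for*
$$b=e^{-\lambda\zeta}$$
*whenever $\mu_0$ is sufficiently small and $\mu_1$ is sufficiently large.*

*Proof.* We have $z^\dagger\in W^{2,s}$ for all finite $s$ [8]. Hence $z^\dagger\in C^1(\overline\Omega)$, and such a $\zeta$ exists. The function
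$$-\Delta z^\dagger=f/a^\dagger+\nabla\log a^\dagger\cdot\nabla z^\dagger$$
is bounded, and
$$\frac gb=-\Delta z^\dagger+\lambda\nabla\zeta\cdot\nabla z^\dagger\ge m-(L+1)|\nabla z^\dagger|+\lambda|\nabla z^\dagger|^2\ge m-\frac{(L+1)^2}{4\lambda}\ge\frac m2.$$
We can therefore choose $0<t_-<\operatorname{ess\,inf}(f/g)$ and $t_+>\operatorname{ess\,sup}(f/g)$. Condition (S) holds as soon as $\mu_0\le t_-\min b$ and $\mu_1\ge t_+\max b$. ∎

*Remark* 5.2. The accuracy required of $\zeta$ does not depend on $\delta$ or $\beta$. One may smooth a single sufficiently accurate set of data and keep the resulting weight fixed. With this weight and wide enough bounds, (S) holds for the given Lipschitz coefficient, and so does (T) if the coefficient lies in $W^{k,2}$ and $\delta\le1$.

Finally, consider stationary points with inactive constraints, the class studied in [21, Section 4]. If the first-order penalty is placed on $\log a$, then (2.11) holds for these points without (S). The Euler equation of
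$$\tilde J(a)=\|u(a)-z\|_Z^2+\beta\|\nabla\log a\|^2$$
is

$$I(ay)=\beta\int\nabla\log a\cdot\nabla y\qquad(y\in W^{1,2}\cap L^\infty). \tag{5.1}$$

PROPOSITION 5.3. *Let $k=1$ and assume* (T)*, but not necessarily* (S)*. The weight is arbitrary and may be $b=1$. For all sufficiently small $\beta\ge0$, every solution $a\in Q_{ad}$ of* (5.1) *satisfies $\tilde J(a)\le C(\beta+\delta^2)$.*

*Proof.* Put $\theta=\log a$ and $Y=P^2+\beta\|\nabla\theta\|^2$. Take $y=\chi_T(p)$ in (5.1), where $\chi_T(s)=\max(-T,\min(s,T))$. The left side equals $\int fX_T(p)$, where $X_T(s)=\int_0^s\chi_T$ increases to $s^2/2$ as $T\to\infty$. Hence
$$f_0\|p\|^2\le2\beta\|\nabla\theta\|P\le\sqrt\beta\,Y.$$
Next take $y=a^\dagger/a-1$, so that $\nabla y=(a^\dagger/a)\nabla(\log a^\dagger-\theta)$. This gives
$$I(a^\dagger-a)\le-c\beta\|\nabla\theta\|^2+C\beta.$$
By Lemma 2.1 and Young's inequality,
$$Y\le C(\|p\|^2+\beta+\delta^2)\le C\sqrt\beta\,Y+C(\beta+\delta^2).$$
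For small $\beta$ the first term on the right is absorbed, and (1.10) completes the proof. ∎

*Remark* 5.4. Lemma 2.1 and the identity (2.4) depend on the gradient fit, and nothing is asserted here for the $L^2$ fit. We do not claim that (S) is necessary. For $k=1$, $n\ge3$, and $\beta>0$, we have proved bounds for all stationary points but not their uniqueness. Several constants come from compactness arguments and are not explicit.
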